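# zkAttn Revisited: A Short Proof of the Error Bound in zkLLM

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-knowledge proof of inference for a large language model (LLM) certifies a computation on integers, so its value depends on how closely that computation follows the real model. For the attention protocol `zkAttn` of zkLLM, Sun, Li and Zhang bound the $\mathcal L_1$ error of a Softmax row of length $n$ by $O\big(r(n/\theta)^{1/(r+1)}\big)$, where $r$ is the number of exponential tables and $\theta$ is the output scale.

We derive this bound from one factorization of the computed output. The factorization gives a closed-form bound for every choice of parameters, in which $r+1$ error terms have a fixed product. A single use of the AM–GM inequality then shows that the parameters of zkLLM minimize the bound to first order.

## 1 Introduction

LLMs are commonly served by providers who keep their weights secret, and auditors need evidence that an answer came from the advertised model. The system zkLLM [7] supplies such evidence in zero knowledge. Its central obstacle is Softmax, which has no exact description in field arithmetic. The protocol `zkAttn` replaces each exponential by a product of rounded table entries, indexed by the digits of the input.

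The main quantitative theorem of that work, [7, Theorem 7.1], controls the cost of this replacement. It prescribes the table parameters, bounds the resulting error, and sets the verifier's tolerance. Its proof follows additive errors through several intermediate approximations and then performs two successive minimizations, whose solutions are stated without derivation.

This paper gives a shorter proof of that theorem. Our contributions are:

- We treat all sources of error, including truncation to zero, as factors of one product. No intermediate approximation or piecewise error function is needed.
- We replace both minimizations by one identity, which also explains the exponent $1/(r+1)$.
- We obtain explicit upper and lower bounds that hold without asymptotic assumptions and for every segmentation of the input.

The other theorems of [7] concern completeness, soundness and zero knowledge. They build on [3, 6] and are not revisited here.

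## 2 Technical overview

Let $\mathbf p$ be an exact Softmax row and $\mathbf y/\theta$ its approximation. The proof rests on two observations.

1. The $\mathcal L_1$ error is the $\mathbf p$-average of $|y_i/(\theta p_i)-1|$, and the function $v\mapsto 1+|v-1|$ is submultiplicative. It therefore suffices to factor $y_i/(\theta p_i)$. There is one factor for the input resolution, one for the cutoff, and one for each of the $r$ tables.
2. The cutoff behaves like an additional table. The bound on the mass it discards, multiplied by the $r$ bounds on relative rounding errors, depends on neither the cutoff nor the table scales. These $r+1$ quantities should therefore be balanced.

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{0,\dots,n-1\}$ and let $\lfloor v\rceil$ be a nearest integer to $v$. For real $v$, put
$$\langle v\rangle:=1+|v-1|.$$
Then
$$\langle vv'\rangle\le\langle v\rangle\langle v'\rangle,\qquad \langle e^s\rangle\le e^{|s|}. \tag{1}$$
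The first inequality follows from $vv'-1=(v-1)+(v'-1)+(v-1)(v'-1)$, and the second from the exponential series.

### 3.2 Formulation of `zkAttn`

We recall the computation of [7, Section 5]. Let $\tau:=\gamma\sqrt d$, where $\gamma$ is the input scale and $d$ is the head dimension. For a row $\mathbf z\in\mathbb Z^n$, set
$$\hat z:=\tau\ln\sum_{j\in[n]}e^{z_j/\tau},\qquad p_i:=e^{(z_i-\hat z)/\tau},\qquad x_i:=\lfloor\hat z\rceil-z_i .$$
Thus $\mathbf p$ is the exact Softmax, $\sum_i p_i=1$, and each $x_i$ is a non-negative integer.

Fix positive integer bases $b^{(0)},\dots,b^{(K-1)}$ with place values $B_k:=\prod_{j<k}b^{(j)}$. As in [7], we assume that $x_i<B_K$ and that the field is large enough to avoid wraparound. Expand
$$x_i=\sum_{k\in[K]}B_kx_i^{(k)},\qquad x_i^{(k)}\in[b^{(k)}].$$
The lowest $L$ digits are ignored, and a non-zero digit among the highest $M$ makes the output zero. Write
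$$I:=\{L,\dots,K-M-1\},\qquad r:=|I|=K-M-L\ge1,\qquad H:=B_{K-M}.$$
We call $H$ the *cutoff*. Given positive *scales* $\theta^{(k)}$ with $\prod_{k\in I}\theta^{(k)}=\theta$, the output is
$$y_i:=\mathbf 1\{x_i<H\}\prod_{k\in I}\big\lfloor a_i^{(k)}\big\rceil,\qquad a_i^{(k)}:=\theta^{(k)}e^{-B_kx_i^{(k)}/\tau}. \tag{2}$$

### 3.3 Settings and assumptions

The following quantities depend on neither the cutoff nor the division of $\theta$ into scales:
$$\mu:=\frac{B_L}{\tau},\qquad \delta:=\frac12\Big(\frac{2n}{\theta}\Big)^{\frac1{r+1}},\qquad \eta:=r\Big(\frac n\theta\Big)^{\frac1{r+1}}.$$
Note that $\eta/2\le r\delta\le(r+1)\delta\le2\eta$. The target bound is $O(\eta)$. When converting our explicit bound to this form, and only then, we use the regime
$$\eta=O(1),\qquad \mu=O(\eta). \tag{3}$$
Both conditions are implicit in [7]: the first is assumed in its proof, and the second is forced by its conclusion. Appendix A verifies this.

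## 4 Factoring the output of `zkAttn`

Rounding $\hat z$ and ignoring the low digits together move the argument of the exponential by
$$t_i:=(x_i\bmod B_L)+\hat z-\lfloor\hat z\rceil,\qquad |t_i|\le B_L-\tfrac12 .$$

**Lemma 4.1.** *For every $i\in[n]$,*
$$\frac{y_i}{\theta p_i}=e^{t_i/\tau}\cdot\mathbf 1\{x_i<H\}\cdot\prod_{k\in I}\frac{\lfloor a_i^{(k)}\rceil}{a_i^{(k)}}. \tag{4}$$

*Proof.* Both sides vanish unless $x_i<H$. In that case
$$\sum_{k\in I}B_kx_i^{(k)}=x_i-(x_i\bmod B_L)=\hat z-z_i-t_i,$$
so $\prod_{k\in I}a_i^{(k)}=\theta p_ie^{t_i/\tau}$. Now apply (2). ∎

## 5 Analysis

We attach one error term to the cutoff and one to each table $k\in I$, and combine them:
$$u_*:=ne^{-H/\tau},\qquad u_k:=\frac{e^{(B_{k+1}-B_k)/\tau}}{2\theta^{(k)}},\qquad E:=e^{\mu}(1+u_*)\prod_{k\in I}(1+u_k)-1 .$$
Since $B_{k+1}-B_k=B_k(b^{(k)}-1)$, the choice (5) below is exactly that of [7, Theorem 7.1]. Its scales multiply to $\theta$ by telescoping.

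**Theorem 5.1 (Error bound).** *For every row and every choice of cutoff and scales,*
$$\|\mathbf y/\theta-\mathbf p\|_1\le E\qquad\text{and}\qquad E\ge\mu+(r+1)\delta .$$
*If*
$$H=\frac{\tau}{r+1}\big(r\ln(2n)+\ln\theta\big),\qquad \theta^{(k)}=e^{(B_{k+1}-B_k)/\tau}\Big(\theta e^{-(H-B_L)/\tau}\Big)^{1/r}, \tag{5}$$
*then, whatever the other place values are,*
$$E\le e^{\mu+(r+1)\delta}-1 . \tag{6}$$
*Hence, in the regime (3), the choice (5) minimizes $E$ up to a constant factor and gives*
$$\|\mathbf y/\theta-\mathbf p\|_1=O\Big((K-M-L)\Big(\frac n\theta\Big)^{\frac1{K-M-L+1}}\Big).$$

*Proof.* **The bound.** Since $x_i^{(k)}\le b^{(k)}-1$, we have $a_i^{(k)}\ge1/(2u_k)$. Rounding moves a number by at most $\frac12$, so
$$\big\langle\lfloor a_i^{(k)}\rceil/a_i^{(k)}\big\rangle\le1+u_k .$$
Since $p_i\le e^{(1/2-x_i)/\tau}$, we also have
$$\sum_ip_i\big\langle\mathbf 1\{x_i<H\}\big\rangle=1+\sum_{i:\,x_i\ge H}p_i\le e^{1/(2\tau)}(1+u_*).$$
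Applying (1) to (4) now gives
$$1+\|\mathbf y/\theta-\mathbf p\|_1=\sum_ip_i\Big\langle\frac{y_i}{\theta p_i}\Big\rangle\le e^{(B_L-1/2)/\tau}\,e^{1/(2\tau)}(1+u_*)\prod_{k\in I}(1+u_k)=1+E .$$

**The parameters.** The exponents in the $u_k$ telescope, so for every choice
$$e^{\mu}u_*\prod_{k\in I}u_k=\frac{n}{2^r\theta}=\delta^{r+1}. \tag{7}$$
Expanding $E$ and applying AM–GM to the $r+1$ numbers $e^\mu u_*$ and $(u_k)_{k\in I}$ yields
$$E\ge\mu+e^\mu u_*+\sum_{k\in I}u_k\ge\mu+(r+1)\delta .$$
The choice (5) says that $u_*=\delta$ and that all the $u_k$ are equal. By (7), $u_k=e^{-\mu/r}\delta\le\delta$. Hence $1+E\le e^\mu(1+\delta)^{r+1}$, which implies (6). Under (3), the exponent in (6) is bounded and is $O(\eta)$, so $e^s-1\le se^s$ gives the last assertion. ∎

We note three consequences.

1. **Optimality.** As $\mu+(r+1)\delta\to0$, the ratio of the upper and lower bounds on $E$ tends to $1$. So (5) attains the best leading constant in this bound.
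2. **Tolerance.** Every honestly computed row satisfies $|\sum_iy_i-\theta|\le E\theta$, and therefore passes a normalization check of that width.
3. **Integrality.** The value of $H$ in (5) need not be an available place value. Suppose the actual cutoff differs from it by $s\tau$, and the scales are computed from the actual cutoff. Then $u_*=e^{-s}\delta$, and (7) gives $u_k=e^{(s-\mu)/r}\delta$. So (6) holds with $e^{|s|}\delta$ in place of $\delta$.

## 6 Related works

The algorithm, the parameters (5) and the rate are due to Sun, Li and Zhang [7], whose Appendix C.1 contains the only earlier proof we know. That proof already bounds the table roundings by $\prod_k(1+u_k)-1$ and bounds each discarded entry by its value at the cutoff. We keep both estimates. What we add is the factorization (4) of the whole output and the use of (7) to settle all parameters at once.

Collecting relative errors in a product is the classical method of floating-point analysis; see Higham [4, Chapter 3]. Inequality (1) is a form of that method. Blanchard, Higham and Higham [1] apply it to Softmax, including the division-free formula $e^{z_i-\hat z}$. There the relative precision is set by the arithmetic, so no question of allocating scales arises.

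Among later systems, Liao et al. [5] use digit-wise exponential tables for verifiable fine-tuning. NanoZK [8] instead subtracts the row maximum and looks up a clipped exponential and a reciprocal. DeepProve [2] addresses end-to-end verification of LLM inference.

## 7 Conclusion

The accuracy of `zkAttn` follows from factoring the ratio of the computed Softmax to the exact one. The cutoff and the $r$ tables contribute $r+1$ error terms with a fixed product, and balancing them gives the rate of zkLLM and justifies its parameters.

## References

[1] P. Blanchard, D. J. Higham, and N. J. Higham. Accurate Computation of the Log-Sum-Exp and Softmax Functions. arXiv:1909.03469, 2019.

[2] N. Gailly et al. DeepProve: Verifiable End-to-End Large Language Model Inference. IACR ePrint 2026/1112.

[3] U. Haböck. Multivariate lookups based on logarithmic derivatives. IACR ePrint 2022/1530.

[4] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

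[5] G. Liao, T. Wang, S. Zhang, J. Zhang, L. Shi, and D. Tao. zkLoRA (also titled VeriLoRA): Fine-Tuning Large Language Models with Verifiable Security via Zero-Knowledge Proofs. arXiv:2508.21393, 2025.

[6] T. Liu, X. Xie, and Y. Zhang. zkCNN: Zero Knowledge Proofs for Convolutional Neural Network Predictions and Accuracy. ACM CCS, 2021.

[7] H. Sun, J. Li, and H. Zhang. zkLLM: Zero Knowledge Proofs for Large Language Models. ACM CCS, 2024. arXiv:2404.16109.

[8] Z. Wang. NanoZK: Privacy-Preserving Verifiable Inference for Large Language Models via Layerwise Zero-Knowledge Proofs. arXiv:2603.18046, 2026.

## A Appendix on the original formulation

The proof of Theorem 5.1 does not use this appendix. Its purpose is to confirm that nothing in [7, Theorem 7.1] has been lost. That theorem is phrased in terms of the particular bound
$$\varepsilon_{\rm attn}:=wC+\Big(1-\frac1n\Big)u_*,\qquad w:=e^{1/(2\tau)},\qquad C:=e^\mu\prod_{k\in I}(1+u_k)-1 .$$
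With the scales of (5), our $C$ equals $\big(e^{\mu/r}+\tfrac12(e^{H/\tau}/\theta)^{1/r}\big)^r-1$, the coefficient printed there. With the cutoff of (5) as well,
$$C=(e^{\mu/r}+\delta)^r-1\ge\mu+r\delta. \tag{8}$$

**The regime (3) is no added restriction.** The proof in [7] takes $C$ to be asymptotically small, which by (8) implies $\eta=O(1)$. Also $\varepsilon_{\rm attn}\ge C\ge\mu$, so the conclusion $\varepsilon_{\rm attn}=O(\eta)$ can hold only if $\mu=O(\eta)$.

The true error needs a condition on $\mu$ too. Take $\tau=r=1$, $L=0$ and $\mathbf z=(0,0)$. Then $x_i=1$, and $y_i=\lfloor\theta/e\rceil$ once $H>1$. As $\theta\to\infty$, the error tends to $1-2/e$ while $\eta\to0$.

**The rate and its minimality hold for $\varepsilon_{\rm attn}$.** We have $C+u_*\le E$ and $1\le w\le e^\mu$. Hence $\varepsilon_{\rm attn}\le e^\mu E=O(\eta)$ under (3) and (5). Conversely, for $n\ge2$ and any cutoff and scales, (7) and AM–GM give
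$$2\varepsilon_{\rm attn}\ge C+u_*\ge\mu+u_*+\sum_{k\in I}e^\mu u_k\ge\mu+(r+1)\delta .$$

**Under (5), the error is at most $\varepsilon_{\rm attn}$, even outside (3).** By (1) and (4), a coordinate with $x_i<H$ contributes at most $Cp_i$. Any other coordinate contributes $p_i\le w\delta/n$. By (8), $\delta\le C$. If all $n$ coordinates are discarded, the error is at most $w\delta\le wC\le\varepsilon_{\rm attn}$. Otherwise it is at most
$$C+w\Big(1-\frac1n\Big)\delta\le C+(w-1)C+\Big(1-\frac1n\Big)\delta=\varepsilon_{\rm attn}.$$
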